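# PRIVACY OF THE SKETCHED GAUSSIAN MECHANISM ON MATRIX BY NOISE SPLITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Sketched Gaussian Mechanism on Matrix (SGMM) compresses a matrix with $r$ columns to $b$ rows by a Gaussian sketch and then adds Gaussian noise. Its main privacy theorem states that, for matrices of Frobenius norm at most $\tau$, noise variance of order $\tau^2\sqrt{r\ln(1/\delta)}/(\sqrt b\,\epsilon)$ gives $(\epsilon,\delta)$-differential privacy. Existing proofs of such bounds compare Gaussian densities with different covariances.

We give a proof of a few lines that needs no such comparison. Once half of the noise is merged with the sketch, SGMM has the law of an ordinary Gaussian mechanism with small random sensitivity. The argument gives explicit constants for all $\epsilon>0$ and $0<\delta<1$, and assumes only a bound on the spectral norm. We also show that the original statement is false for extreme values of $\delta$. For $\delta$ bounded away from $1$, it holds exactly when $\ln(1/\delta)=O(br)$, and our proof covers that whole range.

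## 1 INTRODUCTION

Federated fine-tuning with low-rank adapters requires clients to transmit matrices that are both large and sensitive. A random sketch shortens these messages, and a sketch that stays hidden also helps to protect them. Li et al. (2025) quantified this effect for vectors. The manuscript *Sketched Gaussian Mechanism on Matrix for Private Federated LoRA* (Anonymous), which we call the source paper, extends the analysis to matrices. Its main result, Theorem 2.3 there, concerns statistics of Frobenius norm at most $\tau$. It asserts that there are constants $c_3,c_4$ for which SGMM is $(\epsilon,\delta)$-differentially private (DP) whenever $\epsilon\le c_3$, $\delta>0$, and the noise variance satisfies

$$\sigma^2\ \ge\ \frac{c_4\sqrt r\,\tau^2\sqrt{\ln(1/\delta)}}{\sqrt b\,\epsilon}.\tag{1}$$

This raises two questions: (i) whether the factor $1/\sqrt b$ has a direct explanation, and (ii) for which $\delta$ the assertion is true.

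On the first question, the obstacle is that the data affect the covariance of the output and leave its mean at zero. The source paper starts from a determinant formula for the Rényi divergence. It then diagonalizes a relative covariance, applies Weyl's inequality, expands logarithms to second order, converts Rényi privacy to DP, and optimizes the Rényi order. The shortest earlier route we know for general matrices is that of Alabi et al. (2023). It writes the privacy loss as a log-determinant plus a quadratic form, bounds its mean, and proves sub-exponential concentration about that mean. Both routes depend on a first-order cancellation between terms that are too large to bound separately.

On the second question, a change of variance creates a privacy loss with exponential tails. The required noise variance must therefore eventually grow like $\ln(1/\delta)$, and (1) cannot hold for every $\delta$.

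In this paper, we reduce SGMM to the classical Gaussian mechanism (GM). We split the noise into two equal parts and merge one of them with the sketch. After rescaling, the merged term can be sampled as $GS$, where $G$ is a standard Gaussian $b\times r$ matrix and all eigenvalues of $S$ lie in $[1,1+\tau^2/(b\sigma^2)]$. For fixed $G$, changing the data shifts this term by at most $\|G\|_{\mathrm F}\,\tau^2/(b\sigma^2)$, and the other half of the noise hides the shift. Since $\|G\|_{\mathrm F}$ is of order $\sqrt{br}$, this gives the factor $\sqrt{r/b}$ in (1).

Hiding a coupled displacement with additive noise is an established idea, due in the privacy literature to Song et al. (2017) among others. Our contribution is the split that makes it work for SGMM.

Section 2 contains the theorem and its proof. Section 3 determines the range of validity of (1) and applies the same reduction to remove the factor $\sqrt r$. Section 4 concludes. Earlier work is discussed in Appendix A, and the remaining proofs are in Appendix B.

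## 2 PRIVACY GUARANTEE OF SGMM

Throughout, $\epsilon>0$, $0<\delta<1$, $\tau>0$, and

$$L=\ln(1/\delta).$$

Our $\epsilon,\delta,\sigma$ are the source paper's $\epsilon_p,\delta_p,\sigma_g$. A random vector or matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. For matrices, $\|\cdot\|_2$ is the spectral norm.

**Definition 2.1** (Differential privacy; see Dwork & Roth, 2014). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if all neighboring datasets $D,D'$ and all measurable sets $\mathcal Y$ satisfy

$$\mathbb P\{\mathcal M(D)\in\mathcal Y\}\le e^\epsilon\,\mathbb P\{\mathcal M(D')\in\mathcal Y\}+\delta .$$

**Definition 2.2** (SGMM). Given a statistic $\gamma(D)\in\mathbb R^{m\times r}$, SGMM releases $R\gamma(D)+\xi$. The matrices $R\in\mathbb R^{b\times m}$ and $\xi\in\mathbb R^{b\times r}$ have mutually independent centered Gaussian entries, with variances $1/b$ and $\sigma^2$ respectively. The matrix $R$ is not released.

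The source paper writes $\mathcal N(0,1/\sqrt b)$ for the entries of $R$. Its covariance formula and its identity $\mathbb E[R^\top R]=\mathbb I$ show that $1/\sqrt b$ is the standard deviation.

### 2.1 Privacy based on the Gaussian Mechanism (GM)

We use two textbook facts. Each is proved in a few lines in Appendix B.1.

**Lemma 2.1** (Gaussian mechanism). Let $Z\in\mathbb R^n$ be standard Gaussian, and let $v,v'\in\mathbb R^n$ satisfy $\|v-v'\|_2\le\epsilon/\sqrt{2(L+\epsilon)}$. Then, for every measurable $\mathcal Y$,

$$\mathbb P\{v+Z\in\mathcal Y\}\le e^\epsilon\,\mathbb P\{v'+Z\in\mathcal Y\}+\delta/2 .$$

**Lemma 2.2** (Length of a Gaussian vector). If $G\in\mathbb R^n$ is standard Gaussian, then $\|G\|_2\le2\sqrt{n+L}$ with probability at least $1-\delta/2$.

We apply both to $b\times r$ matrices, with $n=br$ and the Frobenius norm.

**Beyond Conditioning on the Sketch.** For fixed $R$, SGMM is already a Gaussian mechanism, with shift $R(\gamma(D)-\gamma(D'))$. The mean squared norm of this shift is $\|\gamma(D)-\gamma(D')\|_{\mathrm F}^2$ for every $b$. Conditioning on $R$ therefore cannot give the factor $1/\sqrt b$. We will condition on a different Gaussian matrix.

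### 2.2 Privacy based on Noise Splitting

**Theorem 2.3.** Suppose that $\|\gamma(D)\|_2\le\tau$ for all $D$, as is the case when $\|\gamma(D)\|_{\mathrm F}\le\tau$. For every $\epsilon>0$ and $0<\delta<1$, SGMM is $(\epsilon,\delta)$-DP provided that

$$\sigma^2\ \ge\ \frac{\tau^2\sqrt{8(br+L)(L+\epsilon)}}{b\,\epsilon}.\tag{2}$$

**Corollary 2.4** (The source paper's main theorem). Under the same hypothesis, let $K>0$, $L\le Kbr$ and $\epsilon\le KL$. Then (1), with $c_4=3(1+K)$, implies $(\epsilon,\delta)$-DP. In particular, $c_3=\ln2$ and $c_4=6$ work for all $b$, all $r$, and all $\delta\in[e^{-br},1/2]$.

*Proof.* We have $(br+L)(L+\epsilon)\le(1+K)^2\,brL$ and $\sqrt8<3$, so (1) implies (2). □

**Remark 2.1.** Neither restriction in Corollary 2.4 appears in the source paper's statement, but Theorem 3.1 shows that neither can simply be deleted. The condition $\epsilon\le KL$ follows from $\epsilon\le c_3$ once $\delta$ is bounded away from $1$. The condition $L\le Kbr$ is necessary. For the dimensions $b=150$ and $r=4$ in the source paper's experiments, and $K=1$, it reads $\delta\ge e^{-600}$. □

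The proof of the theorem is short enough to give in full here.

*Proof of Theorem 2.3.* Set

$$u=\frac{\tau^2}{b\sigma^2},\qquad S_D=\Big(\mathbb I+\frac{2}{b\sigma^2}\,\gamma(D)^\top\gamma(D)\Big)^{1/2},$$

and let $G,Z\in\mathbb R^{b\times r}$ be independent standard Gaussian matrices. Then

$$\frac{\sqrt2}{\sigma}\big(R\gamma(D)+\xi\big)\ \overset{d}{=}\ GS_D+Z,\tag{3}$$

because both sides have independent centered Gaussian rows with covariance $S_D^2+\mathbb I$. It therefore suffices to show that $GS_D+Z$ is $(\epsilon,\delta)$-DP.

Since $\sqrt{1+2u}\le1+u$, we have $\mathbb I\preceq S_D\preceq(1+u)\mathbb I$ for every $D$. Hence $\|S_D-S_{D'}\|_2\le u$. By Lemma 2.2 and (2), with probability at least $1-\delta/2$,

$$\|GS_D-GS_{D'}\|_{\mathrm F}\ \le\ u\,\|G\|_{\mathrm F}\ \le\ 2u\sqrt{br+L}\ \le\ \frac{\epsilon}{\sqrt{2(L+\epsilon)}}.\tag{4}$$

For each $G$ satisfying (4), Lemma 2.1 gives

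$$\mathbb P\{GS_D+Z\in\mathcal Y\mid G\}\le e^\epsilon\,\mathbb P\{GS_{D'}+Z\in\mathcal Y\mid G\}+\delta/2 .$$

Now average over $G$. The values of $G$ that violate (4) add at most $\delta/2$. □

**Remark 2.2.** The two halves of the noise have different jobs. The second half, $Z$, hides the shift. The first half puts the identity under the square root in $S_D$. It thereby replaces $\sqrt x$, which is steep near $0$, by $\sqrt{1+x}$, whose slope is at most $1/2$. This scalar bound takes the place of the determinant and cancellation estimates in earlier proofs, and $\|G\|_{\mathrm F}$ needs to be bounded only up to a constant factor. □

## 3 APPLICATION TO THE CALIBRATION OF SGMM

This section compares our guarantee with (1), first in its range of $\delta$ and then in its dependence on $r$. The proof above uses nothing from this section.

### 3.1 Range of Validity

Call a triple $(b,r,\delta)$ *admissible* for constants $c_3,c_4>0$ if the source paper's conclusion holds at that triple. That is, (1) implies $(\epsilon,\delta)$-DP for every $0<\epsilon\le c_3$ and every statistic with $\|\gamma(D)\|_{\mathrm F}\le\tau$.

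**Theorem 3.1.** Fix any $c_3,c_4>0$.

1. Every admissible triple satisfies $L\le Kbr$, where $K=16c_4^2+4+2\ln(1+1/c_3)$.
2. For fixed $b\ge9$ and $r\ge1$, the triple $(b,r,\delta)$ is not admissible when $\delta$ is sufficiently close to $1$.

The proof is in Appendix B.2.

**Remark 3.1** (Full strength). The source paper's theorem, read literally for every $\delta>0$, is thus false. Fix any $\delta_0<1$, and consider a family of triples with $\delta\le\delta_0$ on which it is true for *some* pair of constants. By part 1, the family satisfies $L\le Kbr$ for some $K$. Corollary 2.4 then proves the theorem on the whole family, with $c_3=K\ln(1/\delta_0)$ and $c_4=3(1+K)$.

We do not locate the exact boundary of (1) in the degenerate regime where $\delta\to1$ and $\epsilon/L\to\infty$, although Theorem 2.3 still applies there. The source paper's proof also excludes this regime. It assumes $b\sigma^4L\ge c_0r\tau^4$, which at equality in (1) says $\epsilon\le c_4L/\sqrt{c_0}$. □

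**Remark 3.2.** The failure for small $\delta$ can be traced to Lemma 2.7 of the source paper. Its proof bounds $\alpha\ln(1-x)-\ln(1-\alpha x)$ by $\alpha^2x^2/2$ without restricting the Rényi order $\alpha$. The former expression diverges as $\alpha$ increases to $1/x$. □

### 3.2 A Calibration Independent of the Rank

Theorem 2.3 uses only the spectral norm. Under the Frobenius hypothesis, a sharper version of (4) removes $r$ altogether.

**Theorem 3.2.** Suppose that $\|\gamma(D)\|_{\mathrm F}\le\tau$ for all $D$. For every $\epsilon>0$ and $0<\delta<1$, SGMM is $(\epsilon,\delta)$-DP provided that

$$\sigma^2\ \ge\ \frac{4\tau^2\sqrt{(b+L)(L+\epsilon)}}{b\,\epsilon}.\tag{5}$$

The proof is in Appendix B.3.

**Remark 3.3.** We do not claim this rate as new. For small $\epsilon$ and $\delta$, a bound of the same order can be deduced from Alabi et al. (2023, Theorem 5.1). Sheffet (2015, Theorem 3.1) obtains it for matrices that differ in one row. □

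**Remark 3.4.** Like the source paper's main theorem, our results concern an observer who does not know $R$. They make no claim about parties that hold $R$, such as clients who use it to de-sketch in a federated protocol. □

## 4 CONCLUSION

Merging half of the noise with the sketch turns SGMM into a Gaussian mechanism with sensitivity $\|G\|_{\mathrm F}\,\tau^2/(b\sigma^2)$. Its privacy then follows from a crude bound on the length of a Gaussian vector. For $\delta$ bounded away from $1$, this proves the source paper's theorem wherever it is true, and under a weaker norm assumption. The identity (3) relies on the sketch being Gaussian, and we leave open whether other sketches admit an equally simple coupling.

## REFERENCES

Daniel Alabi, Pravesh K. Kothari, Pranay Tankala, Prayaag Venkat, and Fred Zhang. Privately estimating a Gaussian: Efficient, robust and optimal. In *STOC*, 2023. arXiv:2212.08018.

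Jason M. Altschuler and Sinho Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. In *FOCS*, 2023.

Anonymous. Sketched Gaussian mechanism on matrix for private federated LoRA. Manuscript under double-blind review.

Jeremiah Blocki, Avrim Blum, Anupam Datta, and Or Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. In *FOCS*, 2012. arXiv:1204.2136.

Ni Ding. Kantorovich mechanism for Pufferfish privacy. arXiv:2201.07388, 2022.

Cynthia Dwork and Aaron Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.

Vitaly Feldman, Ilya Mironov, Kunal Talwar, and Abhradeep Thakurta. Privacy amplification by iteration. In *FOCS*, 2018.

Yaxi Hu, Johanna Düngler, Bernhard Schölkopf, and Amartya Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.

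Krishnaram Kenthapadi, Aleksandra Korolova, Ilya Mironov, and Nina Mishra. Privacy via the Johnson–Lindenstrauss transform. *Journal of Privacy and Confidentiality*, 5(1):39–71, 2013.

Omri Lev, Vishwak Srinivasan, Moshe Shenfeld, Katrina Ligett, Ayush Sekhari, and Ashia C. Wilson. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603, 2025.

Qiaobo Li, Zhijie Chen, and Arindam Banerjee. Sketched Gaussian mechanism for private federated learning. In *NeurIPS*, 2025. arXiv:2509.08195.

Sloan Nietert, Rachel Cummings, and Ziv Goldfeld. Outlier-robust optimal transport: Duality, structure, and statistical analysis. arXiv:2111.01361, 2021.

Clément Pierquin, Aurélien Bellet, Marc Tommasi, and Matthieu Boussard. Rényi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration. arXiv:2312.13985, 2023.

Or Sheffet. Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056, 2015.

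Shuang Song, Yizhen Wang, and Kamalika Chaudhuri. Pufferfish privacy mechanisms for correlated data. In *SIGMOD*, 2017. arXiv:1603.03977.

Yu Wei, Yun Lu, Malik Magdon-Ismail, and Vassilis Zikas. The normal distributions indistinguishability spectrum and its application to privacy-preserving machine learning. arXiv:2309.01243, 2023.

## A RELATED WORK

**Privacy of Gaussian Sketches.** Blocki et al. (2012) showed that a Gaussian projection is private when the input has sufficiently large singular values. Sheffet (2015) sharpened their bound by exploiting the opposite signs of the determinant and exponent terms in the density ratio. He also noted that a Gaussian sketch can be sampled through the square root of the Gram matrix, a standard fact that we use in (3). Lev et al. (2025) gave a simpler and tighter Rényi analysis for neighbors obtained by zeroing one row, where the covariance changes by rank one. Li et al. (2025) treated vectors, and the source paper follows their method.

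**Gaussians with Different Covariances.** Alabi et al. (2023) analyzed the release of Gaussian samples whose covariance has small relative Frobenius sensitivity. Wei et al. (2023) expressed the exact privacy profile of any two Gaussians through generalized chi-squared distributions. These analyses, like those above, work with the likelihood ratio between different covariances. Exact formulas of this kind remain preferable for numerical accounting, since our reduction loses constant factors.

**Conditioning on a Random Matrix.** Bounding a random sensitivity with high probability and then applying GM is a familiar step. It appears in Kenthapadi et al. (2013), in the warm-up analysis of Li et al. (2025), and in the study of Wishart projections by Hu et al. (2026). Those arguments condition on the projection itself or on a part of it. Li et al. observe that their warm-up bound does not improve asymptotically on GM, and they turn to Rényi divergence for that reason.

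**Couplings and Additive Noise.** The Wasserstein mechanism of Song et al. (2017) calibrates noise to the displacement in a coupling. Nietert et al. (2021) allow the displacement bound to fail with small probability, and Ding (2022) and Pierquin et al. (2023) treat Gaussian noise. The shift-reduction arguments of Feldman et al. (2018) and Altschuler & Chewi (2023) rest on the same principle. The last step of our proof is an instance of it. We are not aware of an earlier use of the split (3) to derive privacy amplification by sketching from GM.

## B PRIVACY ANALYSIS

This appendix proves Lemmas 2.1 and 2.2 and Theorems 3.1 and 3.2. Let $g\sim\mathcal N(0,1)$ and $Q(x)=\mathbb P\{g>x\}$. The function

$$e^{x^2/2}Q(x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-xy-y^2/2}\,dy\tag{6}$$

is decreasing. In particular, $Q(x)\le\frac12e^{-x^2/2}$ for $x\ge0$.

### B.1 Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Put $\mu=\|v-v'\|_2$ and $t=\epsilon/(L+\epsilon)$. At the point $v+Z$, the logarithm of the ratio of the two densities is $\langle Z,v-v'\rangle+\mu^2/2$, which has the law of $\mu g+\mu^2/2$. By hypothesis,

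$$\mu\sqrt{2L}+\mu^2/2\le\epsilon\big(\sqrt{1-t}+t/4\big)\le\epsilon .$$

So the set where the ratio exceeds $e^\epsilon$ contains $v+Z$ with probability at most $Q(\sqrt{2L})\le\delta/2$. On the rest of $\mathcal Y$, integrate the bound $e^\epsilon$ on the ratio. □

*Proof of Lemma 2.2.* Since $\mathbb E\,e^{3g^2/8}=2$ and $e^{3/2}>4$, Markov's inequality gives

$$\mathbb P\{\|G\|_2^2>4(n+L)\}\le2^n e^{-3(n+L)/2}\le\delta/2 .\qquad\square$$

### B.2 Proof of Theorem 3.1

*Proof.* Suppose that $(b,r,\delta)$ is admissible. Take a statistic with $\gamma(D)=\tau e_1e_1^\top$ and $\gamma(D')=0$ on a neighboring pair. Choose $\epsilon=c_3$ and equality in (1), so that

$$u=\frac{\tau^2}{b\sigma^2}=\frac{\epsilon}{c_4\sqrt{brL}} .$$

Let $y_1,\dots,y_b$ be the entries of the first output column, divided by $\sigma$. They are independent, with law $\mathcal N(0,1+u)$ under $D$ and $\mathcal N(0,1)$ under $D'$.

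*Part 1.* Let $s=2\sqrt{\epsilon/u}$. The event $\{y_1>s\sqrt{1+u}\}$ has probability $Q(s)$ under $D$. By the monotonicity of (6), its probability under $D'$ is

$$Q(s\sqrt{1+u})\le e^{-us^2/2}Q(s)=e^{-2\epsilon}Q(s).$$

Privacy therefore forces $\delta\ge(1-e^{-\epsilon})Q(s)$. We have $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$. Integrating the Gaussian density over $[s,s+1]$ also gives

$$Q(s)\ge(2\pi)^{-1/2}e^{-(s+1)^2/2}\ge e^{-s^2-2}.$$

Taking logarithms, we obtain $L\le s^2+2+\ln(1+1/c_3)$. Since $s^2=4c_4\sqrt{brL}\le L/2+8c_4^2\,br$, it follows that

$$L\le16c_4^2\,br+4+2\ln(1+1/c_3)\le Kbr .$$

*Part 2.* Consider the event $\{\max_i|y_i|>u^{1/4}\}$. Under $D$, each $y_i$ has density at most $(2\pi u)^{-1/2}$, so the event has probability at least $1-u^{-b/4}$. Under $D'$, it has probability at most $2bQ(u^{1/4})\le be^{-\sqrt u/2}$. Privacy forces

$$1-\delta\le u^{-b/4}+e^{c_3}\,b\,e^{-\sqrt u/2}.$$

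Let $\delta\to1$ with $b$ and $r$ fixed, so that $u\to\infty$. The left side is asymptotic to $L=c_3^2/(c_4^2\,br\,u^2)$. For $b\ge9$ the right side is $o(u^{-2})$. The inequality thus fails for all $\delta$ sufficiently close to $1$. □

### B.3 Proof of Theorem 3.2

*Proof.* We keep the notation of the proof of Theorem 2.3 and change only (4). The matrix $H_D=S_D-\mathbb I$ is positive semidefinite. Applying $\sqrt{1+2x}-1\le x$ to each eigenvalue gives

$$\|H_D\|_{\mathrm F}\le\operatorname{tr}H_D\le\frac{\|\gamma(D)\|_{\mathrm F}^2}{b\sigma^2}\le u .$$

Since $\operatorname{tr}(H_DH_{D'})\ge0$, the matrix $\Delta=S_D-S_{D'}=H_D-H_{D'}$ satisfies $\|\Delta\|_{\mathrm F}^2\le2u^2$. If $\Delta=0$, the two output laws coincide. Otherwise, let $w_1,\dots,w_r$ be orthonormal eigenvectors of $\Delta$, with eigenvalues $\lambda_1,\dots,\lambda_r$. Then

$$X=\frac{\|G\Delta\|_{\mathrm F}^2}{\|\Delta\|_{\mathrm F}^2}=\sum_{j=1}^r\frac{\lambda_j^2}{\|\Delta\|_{\mathrm F}^2}\,\|Gw_j\|_2^2$$

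is a convex combination of squared lengths of standard Gaussian vectors in $\mathbb R^b$. By convexity, $\mathbb E\,e^{3X/8}\le2^b$. As in Lemma 2.2, Markov's inequality gives $X\le4(b+L)$ with probability at least $1-\delta/2$. On this event, (5) yields

$$\|GS_D-GS_{D'}\|_{\mathrm F}\le2\sqrt2\,u\sqrt{b+L}\le\frac{\epsilon}{\sqrt{2(L+\epsilon)}} .$$

Applying Lemma 2.1 for each such $G$ and averaging over $G$ completes the proof. □
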